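# Asynchronous Dual Proximal Gradient without Poisson Clocks: Which Local Timers Preserve the Randomized Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate of randomized asynchronous optimization is usually derived from exponential waiting times, which make the sequence of active nodes independent and uniform. Physical timers have memory, since a node that has just worked cannot work again at once. We study when this matters. Our main result concerns the asynchronous distributed dual proximal gradient of Notarnicola and Notarstefano, for waiting times with bounded residual life. The algorithm retains the rate of exponential timers on every network, up to a constant depending only on the waiting-time law, if and only if that law is spread out. Every law with a density is spread out, and no discrete law is. We then consider general block-coordinate descent. For smooth convex costs, arbitrary busy periods followed by an exponential back-off cost only a constant factor, independent of the number and size of the blocks. With box constraints this fails: any dead time can cost a power of the number of blocks.

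## I. Introduction

Estimation, learning and control tasks in peer-to-peer networks often require processors to solve an optimization problem without a common clock. A convenient protocol lets each processor wake up when a private timer rings. If the waiting times are exponential, the next active node is independent of the past, and the theory of randomized algorithms applies. This argument breaks down if a node needs a minimum time between two updates, or uses a periodic timer with jitter.

Poisson clocks are the standard model for randomized gossip [2] and for its accelerated versions [3]. In [1] they are used to identify a distributed dual method, for non-smooth and constrained problems, with the randomized block-coordinate descent of [4], [5]. This identification is what justifies step-sizes that are local and independent of the network size $n$.

Cyclic and essentially cyclic orders are analyzed in [6], [7], with constants that involve the global Lipschitz constant or the number of updates in a period. In [8] it is shown that cyclic descent can be slower than randomized descent by a factor of order $n^2$. A deterministic asynchronous dual method is proposed in [9], and in [10] the active block follows a Markov chain. Random permutations are analyzed for families of quadratic costs in [11], [12], and are the subject of the recent preprint [13].

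The contribution of this paper is threefold.

First, we characterize the timers for which the algorithm of [1] keeps its rate (Theorem IV.7). The sufficiency part holds for every graph, for non-smooth costs and local constraints, and for timers that need be neither identical nor renewal. The difficulty lies in nodes of high degree, whose state is changed many times between two updates of any one neighbor.

Second, we treat arbitrary smooth convex costs, assuming only block Lipschitz constants. We prove the randomized rate for timers with busy periods and exponential back-off (Theorem V.3). The proof shows, through martingales and the conjugate function, that block gradients cannot be strongly correlated with their own timers.

Third, we show that this does not extend to general proximal coordinate descent. Any dead time produces a slowdown of order $n^{1/7}$ on some box-constrained problem (Theorem V.5). Hence the robustness of the algorithm of [1] comes from the structure of its dual.

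Compared with [1]–[5], we do not use independence of successive activations. Compared with [6]–[10], our constants depend on the timers alone. Compared with [11]–[13], the activations have no epochs, and there need be no instant at which all nodes are eligible.

The paper is organized as follows. Section II describes the problem and the timers, and Section III recalls the algorithm. Section IV contains its analysis. Section V deals with general block-coordinate methods.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\varphi^*$ for the conjugate of $\varphi$. If $\varphi$ is closed and $\sigma$-strongly convex, then $\nabla\varphi^*$ is $1/\sigma$-Lipschitz.

## II. Problem set-up and network structure

The nodes of a connected undirected graph, with $n\ge2$ and neighbor sets $\mathcal N_i$, have to solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big).\tag{1}$$
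The functions $f_i,g_i$ are proper, closed and convex, and $f_i$ is $\sigma_i$-strongly convex.

Each node updates when its timer *rings*. The timers are mutually independent, and $\mathcal F_t$ denotes their joint history up to time $t$. As in [1], updates are instantaneous. Simultaneous rings are served in order of index.

**Assumption II.1 (Timers with jitter).** There are $W>0$, a non-degenerate interval $H\subset(0,W]$, $p>0$ and $\nu\ge1$ such that, for every node $i$:

(a) for every $s\ge0$, some ring time $\theta_i$, determined by timer $i$ alone, has a conditional law given $\mathcal F_s$ that dominates $p$ times the uniform law on $s+H$;

(b) for every ring time $\tau$ in the sequence of rings of $i$, the number of its rings in $[\tau,\tau+W]$ has conditional second moment at most $\nu$ given $\mathcal F_\tau$.

The main example is a *renewal timer*, whose waiting times are independent copies of some $T>0$. We say that $T$ has *bounded residual life* if there are $b,q>0$ such that
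$$\Pr(T\le a+b\mid T>a)\ge q\qquad\text{whenever }a\ge0\text{ and }\Pr(T>a)>0.$$
This holds for bounded, exponential and gamma laws. The first ring of a node occurs either at an arbitrary prescribed time in $(0,b]$ or after a waiting time distributed as $T$.

A law is *spread out* if one of its convolution powers has a non-zero absolutely continuous component [14].

**Lemma II.2.** *Renewal timers whose law is spread out and has bounded residual life satisfy Assumption II.1, with constants depending only on the law.*

*Proof.* Renewal counts have finite moments, which gives (b).

The convolution of two bounded integrable functions is continuous. Hence some convolution power of the law, say the $k$-th, dominates a positive multiple of Lebesgue measure on an interval $[u,v]$. Choose $l\ge2$ with $l(v-u)>b+3$. The $kl$-th power then dominates a positive multiple of Lebesgue measure on $[lu+1,lv-1]$.

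With conditional probability at least $q$, the first ring after $s$ comes within time $b$. Let $\theta_i$ be the $kl$-th ring after that one. Then (a) holds with $H=[lu+b+1,lv-1]$ and $W=lv$. ∎

## III. Dual problem and asynchronous algorithm

Following [1], node $i$ owns the block $y_i=((\lambda_i^j)_{j\in\mathcal N_i},\mu_i)$. Put
$$s_i(y)=\sum_{j\in\mathcal N_i}(\lambda_i^j-\lambda_j^i)+\mu_i,\qquad x_i=\nabla f_i^*(-s_i)=\arg\min_x\{f_i(x)+\langle s_i,x\rangle\}.$$
The dual of (1) is the minimization of
$$\Gamma(y)=\sum_i\big(f_i^*(-s_i(y))+g_i^*(\mu_i)\big).$$

**Algorithm 1 (from [1]).** When its timer rings, node $i$ sets
$$\lambda_i^j\leftarrow\lambda_i^j+\alpha_i(x_i-x_j)\quad(j\in\mathcal N_i),\qquad \mu_i\leftarrow\operatorname{prox}_{\alpha_ig_i^*}(\mu_i+\alpha_ix_i).$$
Then node $i$ and its neighbors recompute and broadcast their primal variables.

By the Cauchy–Schwarz inequality,
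$$L_i=\frac{|\mathcal N_i|+1}{\sigma_i}+\max_{j\in\mathcal N_i}\frac1{\sigma_j}$$
is a block Lipschitz constant for the gradient of the smooth part of $\Gamma$. We take $0<\alpha_i\le1/L_i$, so that
$$\alpha_i(|\mathcal N_i|+1)\le\sigma_i,\qquad\alpha_i\le\sigma_j\quad(j\in\mathcal N_i).\tag{2}$$
An update that moves $y_i$ by $\delta$ lowers $\Gamma$ at least as much as it lowers the proximal model. In particular it lowers $\Gamma$ by at least $|\delta|^2/(2\alpha_i)$.

**Remark III.1.** The block constant given in [1] grows like $|\mathcal N_i|^{1/2}$. For $f_i=|x|^2/2$, the Hessian of block $i$ has an eigenvalue at least $|\mathcal N_i|+1$. That constant must therefore be replaced, for any choice of timers.

Let $\Delta(t)=\Gamma(y(t))-\min\Gamma$. Let $r(t)$ be the distance from $y(t)$ to the set of minimizers in the norm $\|y\|^2=\sum_i|y_i|^2/\alpha_i$. Let $R$ be the supremum of this distance on the initial sublevel set, and put
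$$B=\max\{R^2,\Delta(0)\}.$$

**Assumption III.2.** Problem (1) has a solution $x^\star$, there is no duality gap, $\Gamma$ has a minimizer, and $B<\infty$.

This holds, for example, if $\Gamma(y(0))<\infty$ and all the domains in (1) have a common interior point. Strong convexity of the Lagrangian gives
$$\sum_i\sigma_i|x_i(t)-x^\star|^2\le2\Delta(t).\tag{3}$$

For exponential timers of unit mean, the analysis of [5] yields $\mathbb E\Delta(t)=O(B/t)$. We say that a family of timers has the **Poisson rate** on a class of problems if $\mathbb E\Delta(t)\le CB/t$ for all $t>0$. Here $C$ must be the same for all problems in the class, all $n$, and all admissible initial states.

The next lemma is the usual last step in [4], [5].

**Lemma III.3.** *Suppose that, for some $c\in(0,1]$ and all $s\ge0$,*
$$\mathbb E[\Delta(s)-\Delta(s+W)\mid\mathcal F_s]\ge c\min\{\Delta(s),\ \Delta(s)^2/r(s)^2\}.\tag{4}$$
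*Then $\mathbb E\Delta(t)\le WB/(ct)$. If moreover $\Delta\ge\gamma r^2$ on the initial sublevel set, then $\mathbb E\Delta(kW)\le(1-c\min\{1,\gamma\})^k\Delta(0)$.*

*Proof.* By Jensen's inequality, $e_k=\mathbb E\Delta(kW)$ satisfies $e_{k+1}\le e_k-ce_k^2/B$. Thus $e_k\le B/(1+ck)$, and the first claim follows because $\Delta$ is non-increasing. The second claim is immediate from (4). ∎

## IV. Analysis of the distributed algorithm

### A. Local estimates

In this subsection Assumptions II.1 and III.2 hold. We condition on $\mathcal F_s$, rename $s$ as $0$, and put
$$P=\mathbb E[\Delta(0)-\Delta(W)],\qquad a_i=x_i(0).$$
The symbol $\lesssim$ hides a factor polynomial in $1/p$ and $\nu$.

A *stretch* $I$ is a set of consecutive updates in $(0,W]$. We use the following quantities.

- $\ell_i^j(I)$ and $\ell_i^\mu(I)$ are the lengths travelled by $\lambda_i^j$ and $\mu_i$ during $I$.
- $m_j(I)$ is the sum of $\alpha_i$ over the distinct neighbors $i$ of $j$ that ring in $I$.
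- $o_j(I)$ is the diameter of the set of values taken by $x_j$ during $I$, including the initial one.

We also put
$$Z_j(I)=\sum_{i\in\mathcal N_j}\frac{\ell_i^j(I)^2}{\alpha_i}+\frac1{\alpha_j}\Big(\sum_{k\in\mathcal N_j}\ell_j^k(I)^2+\ell_j^\mu(I)^2\Big).$$
We omit $I$ when it is the whole window. For disjoint stretches, $\sum_IZ_j(I)\le Z_j$. Finally, let
$$e_{ij}=\ell_i^j/\alpha_i+o_i,\qquad S_j=\sum_{i\in\mathcal N_j}\alpha_ie_{ij}^2.$$

**Lemma IV.1.** *Immediately before every update of a neighbor $i$ of $j$,*
$$|x_j-a_i|\le e_{ij}.\tag{5}$$
*Moreover,*
$$\sigma_j^2\,o_j(I)^2\le(m_j(I)+\sigma_j)Z_j(I),\tag{6}$$
$$\sum_jS_j\le2\sum_jZ_j+2\sum_j\sigma_jo_j^2,\qquad\sum_j\mathbb EZ_j\le7\nu P.\tag{7}$$

*Proof.* The update moves $\lambda_i^j$ by $\alpha_i(x_i-x_j)$, and $|x_i-a_i|\le o_i$. This gives (5).

By Cauchy–Schwarz and (2), the squared length travelled by $s_j$ during $I$ is at most $(m_j(I)+\sigma_j)Z_j(I)$. This gives (6). The first part of (7) follows from $\alpha_i|\mathcal N_i|\le\sigma_i$.

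For the second part, let $\delta_1,\dots,\delta_N$ be the successive displacements of one component of $y_i$. Then
$$\Big(\sum_k|\delta_k|\Big)^2\le\frac{\pi^2}6\sum_k(N-k+1)^2|\delta_k|^2.$$
At the $k$-th ring, $\delta_k$ is known and $(N-k+1)^2$ has conditional mean at most $\nu$. Each component occurs in at most two of the $Z_j$, and each update lowers $\Gamma$ by at least $|\delta|^2/(2\alpha_i)$. Hence $\sum_j\mathbb EZ_j\le(2\pi^2/3)\nu P$. ∎

Now define the deterministic quantities
$$w_j=\sum_{i\in\mathcal N_j}\alpha_i,\qquad b_j=\frac1{w_j}\sum_{i\in\mathcal N_j}\alpha_ia_i,\qquad V_j=\sum_{i\in\mathcal N_j}\alpha_i|a_i-b_j|^2.$$
Node $j$ might try to agree with each neighbor just when that neighbor rings. The next lemma shows that this is impossible when the neighbors disagree, because their rings interleave.

**Lemma IV.2.** *For every $j$, $V_j\lesssim\mathbb E(Z_j+S_j)$.*

*Proof.* Write $w=w_j$ and $\sigma=\sigma_j$.

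Suppose first that $w\le\sigma$. Then $\sigma o_j^2\le2Z_j$ by (6). Each neighbor $i$ rings with probability at least $p$, and in that case $|a_i-a_j|\le e_{ij}+o_j$. Therefore
$$pV_j\le p\sum_{i\in\mathcal N_j}\alpha_i|a_i-a_j|^2\le\mathbb E(2S_j+4Z_j).$$

Suppose now that $w>\sigma$. Divide $H$ into $K=\lceil w/\sigma\rceil\le2w/\sigma$ equal slots. Call a slot $I$ *light* if $m_j(I)\le A\sigma$, where $A=4\nu+2$. Let
$$Y=\sum_{I\text{ light}}\ \sum_{i,k\in\mathcal N_j:\ \theta_i,\theta_k\in I}\alpha_i\alpha_k|a_i-a_k|^2.$$
In each term, (5) gives $|a_i-a_k|\le e_{ij}+e_{kj}+o_j(I)$. Each $\theta_i$ lies in at most one slot, so (6) yields
$$Y\le6A\sigma S_j+3A^2(A+1)\sigma Z_j.$$

We next bound $\mathbb EY$ from below. A node rings at most $\nu$ times in expectation, so $\sum_I\mathbb Em_j(I)\le\nu w$. At least $K/2$ slots therefore satisfy $\mathbb Em_j(I)\le2\nu\sigma$.

Fix such a slot and two distinct neighbors $i,k$. With probability at least $1/2$, the remaining neighbors contribute at most $4\nu\sigma$ to $m_j(I)$, and then $I$ is light by (2). Independently of this event, $\theta_i$ and $\theta_k$ both lie in $I$ with probability at least $(p/K)^2$. Since $\sum_{i,k}\alpha_i\alpha_k|a_i-a_k|^2=2wV_j$, we obtain
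$$\mathbb EY\ge\frac K2\cdot\frac{p^2}{2K^2}\cdot2wV_j\ge\frac{p^2\sigma}4V_j.$$
Comparing the two bounds proves the lemma. ∎

**Lemma IV.3.** *We have $\sum_j\big(V_j+\mathbb E(Z_j+S_j+\sigma_jo_j^2)\big)\lesssim P$.*

*Proof.* We claim that, for every $\Lambda\ge1$ and every realization of the timers,
$$\sigma_jo_j^2\le12\Big((\Lambda+2)Z_j+\frac{S_j+V_j}\Lambda\Big).\tag{8}$$
If $m_j\le\Lambda\sigma_j$, this follows from (6).

Otherwise, let $x$ be any value of $x_j$ in the window. Enlarge a stretch around it, one update at a time, until $m_j(I)\ge\Lambda\sigma_j$. By (2), $m_j(I)\le(\Lambda+1)\sigma_j$. Every neighbor $i$ that rings in $I$ satisfies
$$|x-b_j|\le o_j(I)+e_{ij}+|a_i-b_j|.$$
Square this inequality, average it with weights $\alpha_i/m_j(I)$, and use (6). Since $o_j\le2\max_x|x-b_j|$, we obtain (8).

Let $\Omega=\sum_j\sigma_j\mathbb Eo_j^2$, which is finite by (6) and (7). Lemma IV.2 and (7) give $\sum_j(\mathbb ES_j+V_j)\le C(P+\Omega)$, with $C\ge1$ polynomial in $1/p$ and $\nu$. Take $\Lambda=24C$ in (8), sum over $j$, and take expectations. The resulting term $\Omega/2$ can be moved to the left, so $\Omega\lesssim P$. The other bounds follow. ∎

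The last estimate provides the points at which we will linearize the dual function. Let
$$D_j(z)=f_j(z)+f_j^*(-s_j(0))+\langle s_j(0),z\rangle\ \ge\ \frac{\sigma_j}2|z-a_j|^2.$$
Let $z_j$ be the minimizer, and $E_j$ the minimum value, of
$$D_j(z)+\sum_{i\in\mathcal N_j}\alpha_i|z-a_i|^2.$$

**Lemma IV.4.** *We have $\sum_jE_j\lesssim P$.*

*Proof.* Let $z$ be the value of $x_j$ in the window that is closest to $b_j$. By (5), every neighbor $i$ that rings satisfies $|z-b_j|\le e_{ij}+|a_i-b_j|$. Hence $m_j|z-b_j|^2\le2(S_j+V_j)$.

Since $m_j\le w_j$ and $\mathbb Em_j\ge pw_j$, the event $\{m_j\ge pw_j/2\}$ has probability at least $p/2$. On this event,
$$\sum_{i\in\mathcal N_j}\alpha_i|z-a_i|^2=V_j+w_j|z-b_j|^2\lesssim S_j+V_j.\tag{9}$$

Consider an update that changes $s_j$ by $\delta$, and let $x$ be the value of $x_j$ before it. By convexity, $f_j^*(-s_j)$ decreases by at most $\langle x,\delta\rangle$. Sum over the updates up to the moment at which $x_j=z$. Fenchel's inequality is an equality at that moment, so
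$$D_j(z)\le\sum\langle x-z,\delta\rangle.$$
For an update of a neighbor $i$ we have $|x-z|\le e_{ij}+|a_i-z|$. For an update of $j$ itself we have $|x-z|\le o_j$. Cauchy–Schwarz and (2) give
$$D_j(z)^2\le Z_j\Big(2S_j+2\sum_{i\in\mathcal N_j}\alpha_i|z-a_i|^2+\sigma_jo_j^2\Big).$$

Together with (9), this shows that $E_j\lesssim V_j+Z_j+S_j+\sigma_jo_j^2$ on an event of probability at least $p/2$. The number $E_j$ is deterministic, so we may take expectations on this event and apply Lemma IV.3. ∎

### B. Convergence rate

**Theorem IV.5.** *Let Assumptions II.1 and III.2 hold. Then Algorithm 1 satisfies (4), where $1/c$ is bounded by a polynomial in $1/p$ and $\nu$ alone. In particular, on every network,*
$$\frac12\,\mathbb E\sum_i\sigma_i|x_i(t)-x^\star|^2\le\mathbb E\Delta(t)\le\frac{WB}{ct}.$$

*Proof.* We first bound the residual of the variables $\mu_i$. With $\mu_i=\mu_i(0)$, let
$$\rho_i(x)=\max_\delta\Big\{\langle x,\delta\rangle-\frac{|\delta|^2}{2\alpha_i}+g_i^*(\mu_i)-g_i^*(\mu_i+\delta)\Big\}.$$
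Testing $\rho_i(x')$ with half of the maximizer for $\rho_i(x)$ gives
$$\rho_i(x)\le2\rho_i(x')+\alpha_i|x-x'|^2.$$
Node $i$ rings with probability at least $p$. Its first update lowers $\Gamma$ by at least $\rho_i(x')$, where $x'$ is its primal value at that moment. Moreover $|z_i-x'|\le|z_i-a_i|+o_i$. Lemmas IV.3 and IV.4 therefore give
$$\sum_i\rho_i(z_i)\lesssim P.\tag{10}$$

Next, $|z_i-z_j|^2\le2|z_i-a_i|^2+2|a_i-z_j|^2$ and (2) give
$$\sum_i\sum_{j\in\mathcal N_i}\alpha_i|z_i-z_j|^2\le4\sum_jE_j\lesssim P.\tag{11}$$

Let $y^\star$ be the minimizer nearest to $y(0)$, and write $u=y^\star-y(0)$, with components $u_i^j$ and $u_i^\mu$. Fenchel's inequality at $y^\star$, with the points $z_j$, yields
$$\Delta(0)\le\sum_jD_j(z_j)+\sum_i\sum_{j\in\mathcal N_i}\langle z_i-z_j,u_i^j\rangle+\sum_i\big(\langle z_i,u_i^\mu\rangle+g_i^*(\mu_i)-g_i^*(\mu_i^\star)\big).$$
Fix $\eta\in(0,1]$. Taking $\delta=\eta u_i^\mu$ in the definition of $\rho_i(z_i)$ bounds the $i$-th term of the last sum by $\rho_i(z_i)/\eta+\eta|u_i^\mu|^2/(2\alpha_i)$. Apply Young's inequality to the middle sum. By Lemma IV.4, (10) and (11),
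$$\Delta(0)\le\frac{CP}\eta+\frac\eta2r(0)^2.$$
The choice $\eta=\min\{1,\Delta(0)/r(0)^2\}$ proves (4). Lemma III.3 and (3) complete the proof. ∎

### C. Characterization of the timers

**Theorem IV.6.** *Suppose that the law of $T$ is not spread out. For every $t>0$ there are a star network, quadratic costs and start-up times such that Algorithm 1, with $\alpha_i=1/L_i$, satisfies $\mathbb E\Delta(t)\ge B/48$.*

*Proof.* Take a hub $0$, together with $M$ positive and $M$ negative leaves. Let $d=1$, $g_i=0$ and $f_i(x)=(x-c_i)^2/2$. Here $c_0=0$, and $c_i=\pm1$ according to the sign of the leaf. Start from $y=0$.

Then $\mu_i=0$ throughout, $\sum_ix_i=0$, and $\Delta=\frac12\sum_ix_i^2$. The leaves have $\alpha_i=1/3$, and $\alpha_0=1/(2M+2)$. Adding $x_i$ to $\lambda_i^0$ at every leaf produces a minimizer. Hence $r^2\le6\Delta$ and $B\le6M$.

Every update replaces primal values by convex combinations of them, so $|x_i|\le1$. Let $X$ be the sum of $x_i$ over the positive leaves, which initially equals $M$. A *run* is a maximal sequence of consecutive updates by positive leaves. During a run, $X+x_0$ is constant, so $X$ changes by at most $2$. An update of the hub changes $X$ by at most $1$, and negative leaves do not change it. If $N_r$ counts the runs and $N_0$ the rings of the hub up to time $t$, then
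$$X(t)\ge M-2N_r-N_0.\tag{12}$$

Start the positive leaves at time $b$, and all other nodes at a time $\theta\in(0,b)$. Let $U_+$ and $U_\theta$ be the corresponding mean counting measures of the rings of one node. They are translates of the renewal measure, which is singular by hypothesis.

Let $\mathcal Z$ be a Lebesgue-null set carrying $U_+$. Fubini's theorem gives $U_\theta(\mathcal Z)=0$ for almost every $\theta$, and we fix such a $\theta$. By regularity of these measures, there is a union $\mathcal O$ of finitely many intervals, say $k$, such that
$$U_+([0,t]\setminus\mathcal O)\le\tfrac1{16},\qquad U_\theta([0,t]\cap\mathcal O)\le\tfrac1{16}.$$

A run either starts outside $\mathcal O$, or is the first run starting in its interval, or follows a ring of a negative leaf or of the hub in that interval. Consequently $\mathbb EN_r\le k+M/8+\mathbb EN_0$. Neither $k$ nor $\mathbb EN_0$ depends on $M$, so (12) gives $\mathbb EX(t)\ge M/2$ for large $M$. Finally, $\mathbb E\Delta(t)\ge\mathbb EX(t)^2/(2M)\ge M/8$. ∎

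For timers of period one, $N_r$ and $N_0$ are at most $t+1$. The algorithm then stalls for a time of order $n$.

Lemma II.2 and Theorems IV.5 and IV.6 together give our main result.

**Theorem IV.7.** *Let $T>0$ have bounded residual life. Renewal timers with the law of $T$ give Algorithm 1 the Poisson rate, over all networks and all problems satisfying Assumption III.2, if and only if this law is spread out.*

## V. General block-coordinate methods

We now drop the network structure and let $\Gamma(y)=\Phi(y)+\sum_i\psi_i(y_i)$. The function $\Phi$ is convex and differentiable, the $\psi_i$ are proper, closed and convex, and $\Gamma$ has a minimizer. After rescaling the blocks, $\nabla_i\Phi$ is $1$-Lipschitz in $y_i$. A ring of timer $i$ triggers the update
$$y_i\leftarrow\operatorname{prox}_{\psi_i}\big(y_i-\nabla_i\Phi(y)\big).\tag{13}$$
The quantities $\Delta,r,R,B$ are defined as before, with $\alpha_i=1$.

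### A. Smooth costs

**Assumption V.1 (Busy periods and back-off).** Each timer is either *busy* or *armed*. An armed timer stays armed until it rings, which it does at rate one. A busy timer does not ring. Busy periods may depend arbitrarily on the timer's own history. For some $b\ge0$ and every $s$, each timer is armed at some time in $[s,s+b]$ with conditional probability at least $1/2$ given $\mathcal F_s$.

This covers a fixed dead time followed by an exponential wait, as well as gamma laws of shape at least one.

Write $|\xi|_\infty=\max_i|\xi_i|$. The next lemma is a form of the classical relation between smoothness, strong convexity of the conjugate, and martingales [15], [16].

**Lemma V.2.** *If $\xi^0,\dots,\xi^k$ is a bounded martingale and $\mathbb E\Phi^*(\xi^k)<\infty$, then*
$$\sum_{l=1}^k\mathbb E|\xi^l-\xi^{l-1}|_\infty^2\le2\,\mathbb E\big[\Phi^*(\xi^k)-\Phi^*(\xi^0)\big].$$

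*Proof.* Maximizing $\langle\xi,y+v\rangle-\Phi(y+v)$ over vectors $v$ supported on one block gives
$$\Phi^*(\xi)\ge\langle\xi,y\rangle-\Phi(y)+\tfrac12|\xi-\nabla\Phi(y)|_\infty^2.\tag{14}$$
Let $\xi$ be random with mean $\bar\xi$, and let $y$ run through a maximizing sequence in the definition of $\Phi^*(\bar\xi)$. Inequality (14) at $\bar\xi$ shows that $\nabla\Phi(y)\to\bar\xi$. Taking expectations in (14) then gives
$$\mathbb E\Phi^*(\xi)\ge\Phi^*(\bar\xi)+\tfrac12\mathbb E|\xi-\bar\xi|_\infty^2.$$
Apply this conditionally to each increment and sum. ∎

**Theorem V.3.** *Let $\psi_i=0$ for all $i$, and let Assumption V.1 hold. Then (13) satisfies (4) with $W=b+1$ and a constant $c>0$ depending only on $b$. Hence these timers have the Poisson rate on all smooth convex problems.*

*Proof.* Condition on the past and let the window be $[0,W]$. Let $P$ be the expected decrease in the window, and put $p=e^{-W}/2$. Let $\chi_i(s)$ indicate that timer $i$ is armed just before time $s$.

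The squared steps have expected sum at most $2P$. This expected sum equals the integral over the window of $\mathbb E\sum_i\chi_i(s)|\nabla_i\Phi(y(s))|^2$. We can therefore fix $t\in(b,W]$ such that $\xi=\nabla\Phi(y(t))$ satisfies
$$\mathbb E\sum_i\chi_i(t)|\xi_i|^2\le2P.\tag{15}$$
The vector $\xi$ is bounded, because $|\xi_i|^2\le2\Delta(0)$. Define
$$\bar\xi(s)=\mathbb E[\xi\mid\mathcal F_s],\qquad J=\mathbb E\Phi^*(\xi)-\Phi^*(\bar\xi(0)),$$
$$Q=\mathbb E\big[\Phi(y(0))-\Phi(y(t))+\langle\xi,y(t)-y(0)\rangle\big].$$
Since $\Phi^*(\xi)=\langle\xi,y(t)\rangle-\Phi(y(t))$, Fenchel's inequality gives $0\le J\le Q<\infty$. We apply Lemma V.2 to two different filtrations.

*Revealing one timer at a time.* Fix $s<t$ and write $\mathbb E_s$ for expectation given $\mathcal F_s$. Let $\xi^i$ be the conditional mean of $\xi$ given $\mathcal F_s$ and the futures of timers $1,\dots,i$. Put $\pi_i(s)=\mathbb E_s\chi_i(t)$.

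Given $\mathcal F_s$, the variable $\chi_i(t)$ depends only on timer $i$ and is independent of $\xi^{i-1}$. Thus
$$\pi_i(s)\bar\xi_i(s)=\mathbb E_s[\chi_i(t)\xi_i]-\mathbb E_s[\chi_i(t)(\xi^i-\xi^{i-1})_i].$$
By Cauchy–Schwarz,
$$\pi_i(s)|\bar\xi_i(s)|^2\le2\mathbb E_s[\chi_i(t)|\xi_i|^2]+2\mathbb E_s|\xi^i-\xi^{i-1}|_\infty^2.$$
Sum over $i$ and use (15), Lemma V.2 and Jensen's inequality. This gives
$$\mathbb E\sum_i\pi_i(s)|\bar\xi_i(s)|^2\le4(P+J).\tag{16}$$
A timer that is armed at time $s$ stays armed until $t$ with probability at least $e^{-W}$, so it has $\pi_i(s)\ge p$. Assumption V.1 also gives $\pi_i(0)\ge p$ for every $i$.

*Revealing the timers in time order.* Apply Lemma V.2 to the right-continuous martingale $\bar\xi$ along finer and finer partitions of $[0,t]$. By Fatou's lemma,
$$\mathbb E\sum_{0<s\le t}|\bar\xi(s)-\bar\xi(s-)|_\infty^2\le2J.$$
Let $\tau$ range over the rings up to time $t$, and let $i(\tau)$ be the ringing timer. Timer $i$ has intensity $\chi_i$, so (16) yields
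$$\mathbb E\sum_\tau|\bar\xi_{i(\tau)}(\tau)|^2\le4J+2\int_0^t\mathbb E\sum_i\chi_i(s)|\bar\xi_i(s)|^2\,ds\le A(P+J),$$
where $A=12W/p$.

*Closing the estimate.* The step $\delta_\tau$ is known at time $\tau$. By optional stopping and Cauchy–Schwarz,
$$Q\le P+\mathbb E\sum_\tau\langle\bar\xi_{i(\tau)}(\tau),\delta_\tau\rangle\le P+\sqrt{2AP(P+Q)}.$$
It follows that $P+Q\le(2A+4)P$. Then (16) at $s=0$ gives $|\bar\xi(0)|^2\le4(2A+4)P/p$.

Let $y^\star$ be the minimizer nearest to $y(0)$. Convexity at $y(t)$ gives
$$\Delta(0)\le Q+\langle\bar\xi(0),y(0)-y^\star\rangle\le C\big(P+r(0)\sqrt P\big),$$
with $C$ depending only on $b$. This implies (4). ∎

**Remark V.4.** The proof also applies to a single window in which every timer starts armed and rings only once. Hence one pass in uniformly random order achieves the decrease in (4), with an absolute constant, for every smooth convex cost. We claim no priority for this special case; see [11]–[13].

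### B. Composite costs

Suppose that every timer has intensity at least $h>0$ at all times. The model decreases of the blocks sum to at least $\frac12\min\{\Delta,\Delta^2/r^2\}$, so the argument of [5] gives the Poisson rate for arbitrary $\psi_i$. A dead time destroys this property.

**Theorem V.5.** *Let $T\ge1$ have finite mean. There is $c>0$ with the following property. For arbitrarily large $n$, there are a box-constrained problem with $n$ scalar blocks and independent initial phases of the renewal timers such that (13) satisfies*
$$\mathbb E\Delta(t)\ge cB\qquad\text{for all }t\le cn^{1/7}.$$

The idea is to pass a large gradient along a chain of groups of coordinates. In the group that currently carries it, every coordinate is either blocked by its constraint or inside its dead time.

*Proof.* **The problem.** Let $K$ be a large integer and set
$$M=K^6,\quad h=\tfrac1{100},\quad m=\frac{Mh}{\mathbb ET},\quad a=\Big(\frac{12KM}m\Big)^{1/2},\quad\bar z=2a(K+1).$$
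There are $K+2$ groups $\mathcal V_0,\dots,\mathcal V_K,\mathcal C$, each with $M$ coordinates. Coordinates in $\mathcal V_k$ are constrained to $[0,1]$ and have sum $X_k$. Coordinates in $\mathcal C$ are constrained to $[0,\bar z]$ and have sum $Z$. With $X_{K+1}=0$, define
$$\varphi_k=\sqrt M\,X_k-X_{k+1}-a(2-k/K)Z,\qquad\Phi=\max_\pi\Big\{\sum_{k=0}^K\pi_k\varphi_k-M|\pi|^2\Big\},$$
where $\pi$ ranges over the probability simplex. This is the smoothing of [17].

The maximizer $\pi$ is the projection of $\varphi/(2M)$ on the simplex. Therefore
$$\max_k\varphi_k-M\le\Phi\le\max_k\varphi_k,\qquad\pi_k=0\ \text{ if }\ \varphi_k\le\max_j\varphi_j-2M.\tag{17}$$
The coordinate Lipschitz constants are at most $(M+1)/(2M)$ on $\mathcal V_k$ and $2a^2(K+1)/M$ on $\mathcal C$. Both are at most one for large $K$.

Before projection on the box, a ring in $\mathcal V_k$ adds $\pi_{k-1}-\sqrt M\pi_k$ to its coordinate, where $\pi_{-1}=0$. A ring in $\mathcal C$ adds a number in $[a,2a]$.

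Put $u=m\sqrt M$, which is of order $K^9$. On the box we have $0\le\sqrt MX_k-\varphi_k\le M+2aM\bar z=O(K^8)$. For large $K$, therefore,
$$0\le\sqrt MX_k-\varphi_k\le u-2M.\tag{18}$$
Start with $X_0=10m$, shared equally within $\mathcal V_0$, and with all other coordinates at zero. Then $\Phi\le10u$ along the trajectory, and the minimum of $\Phi$ on the box lies in $[-u,0]$. The squared diameter of the box is $O(K^9)$, so $B=O(u)$.

**The timers.** Let the timers of $\mathcal V_0$ have age zero, and let all others be stationary. Divide $(0,K]$ into cells of length $h$. The number of rings of a stationary group in a cell is binomial with mean $m$. By Chebyshev's inequality, all these numbers lie in $[m/2,2m]$ with probability at least $1/2$ for large $K$.

We work on this event, up to time $K/50$. The constraint on $\mathcal C$ never shortens a step in this period.

A *release* is a ring of a positive coordinate of some $\mathcal V_k$ while $\pi_k>0$. Before the first release, all $X_k$ are non-decreasing and $X_0=10m$. By (17) and (18),
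$$X_k\le11m,\qquad\text{and}\qquad\pi_k>0\ \Longrightarrow\ X_k\ge9m.\tag{19}$$
Let $t_k$ be the first time at which $\pi_k>0$, so that $t_0=0$. The following three facts hold before the first release.

*(i) $t_{k+1}\ge t_k+3h$.* The group $\mathcal V_{k+1}$ cannot move before $t_k$. By (19), it then needs at least $9m$ rings, and these meet at least five cells.

*(ii) $\pi_k=0$ from time $t_{k+1}+2h$ on.* We use induction on $k$. By (i) and the induction hypothesis, $\pi_{k-1}=0$ after $t_{k+1}$, so $X_k$ is then constant. The difference
$$\varphi_{k+1}-\varphi_k=(\sqrt M+1)X_{k+1}-\sqrt MX_k-X_{k+2}+(a/K)Z$$
exceeds $-2M$ at time $t_{k+1}$. After one further full cell, its last term has gained at least $a^2m/(2K)=6M$. The other terms lose at most $M$ in total. The difference thus stays above $2M$, and (17) applies.

*(iii) The time $t_{k+1}$ is reached by $t_k+26h$.* Between $t_k+2h$ and $t_{k+1}$, facts (i) and (ii) give $\pi_k=1$. Each ring in $\mathcal V_{k+1}$ then sets its coordinate to one. Twenty-three full cells would involve at least $11.5m$ distinct coordinates, contradicting (19).

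**No release occurs.** Suppose that the first release takes place in $\mathcal V_k$ at a time $t\le K/50$. Fact (i) gives $k<K$. If $k=0$, then (ii) and (iii) give $t\le28h<1$, which is before any ring of $\mathcal V_0$. If $k\ge1$, they give $t\le t_{k-1}+54h$. The coordinate became positive at an earlier ring, no sooner than $t_{k-1}$. It has therefore rung twice in less than one time unit, contradicting $T\ge1$.

Hence $X_0=10m$ up to time $K/50$, and (17) and (18) give $\Delta\ge9u$. Since $B=O(u)$ and $n=(K+2)K^6$, the theorem follows. ∎

## VI. Conclusions

For waiting times with bounded residual life, the asynchronous dual proximal gradient keeps its randomized rate on all networks exactly when the waiting-time law is spread out. For general coordinate descent, the answer depends on the problem class. A unit dead time followed by an exponential wait preserves the rate for network duals and for all smooth convex costs, but loses a power of $n$ on some box-constrained problems.

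The conditions in Section V are not complete characterizations. It remains open whether Theorem V.3 extends to all spread-out laws with bounded residual life. The exact exponent in Theorem V.5 is also open.
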